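# The Actuator Price of Robust Precision: Sharp Tail Laws for Stochastic Bipartite Consensus Tracking

Claude

*Autonomous unpublished manuscript*

*Abstract*—Prescribed performance schemes for stochastic multiagent systems require the consensus errors to stay in a funnel with probability one. We determine how rare large actuator commands can be under this requirement. The followers are strict-feedback systems with drift of at most linear growth, bounded diffusion, and faulty actuators whose total gain stays away from zero. If a follower has order $n$ and noise first enters, nondegenerately, in its $j$-th equation, then the critical input tail exponent is $\gamma=(2j-1)/n$. An integral test decides exactly which polynomially bounded input quantiles are compatible with the funnel. For regularly varying quantiles that fail the test but have index above the Gaussian value $1/2$, we find the optimal order of the error quantiles. At the critical index we also find the optimal constant, provided the noise intensity is constant and the worst fault persists over an interval. The lower bounds cover all causal controllers, and the upper bounds come from a distributed fault-tolerant design.

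## I. INTRODUCTION

In networks with cooperative and antagonistic links [2], bipartite consensus tracking (BCT) asks one group of followers to track a leader and the other to track its negative. Funnel control [3] and prescribed performance control [4] add a hard bound on the error. Lewis [1] combined these objectives for followers subject to Brownian noise and recurring actuator faults, using a finite-time performance function (FTPF) as the bound.

That work presents two second-order examples. In the first, noise enters the output equation. In the second, a group of vehicles, it enters only the velocity equation. The same design is applied to both, and its signals are claimed to be bounded in probability. This leaves open how often a large command is needed, and whether the two examples differ in this respect.

Input requirements have been studied for deterministic funnels [5], [6]. For diffusions, Lasry and Lions [7] treated state constraints with power costs when control and nondegenerate noise act directly on every coordinate. Clark [8] developed stochastic control barrier functions for almost sure safety. The closest work is that of So, Clark and Fan [9], who corrected part of [8] and identified the power rate at which a scalar drift must diverge near a boundary. These works do not characterize the possible input tails when integrators separate the actuator, the noise and the output. To our knowledge, that question has not been considered.

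Under Assumptions 1–3 below, the main contributions are as follows.

1) A necessary and sufficient integral test is given for almost sure prescribed performance with polynomially bounded input quantiles. In particular, the tail bound $\exp(-s^\gamma/\log^c s)$ is achievable if and only if $c>2-\gamma$. The two examples of [1] have $\gamma=1/2$ and $\gamma=3/2$.

2) The loss of precision caused by lighter input tails is determined. For input tails $\exp(-s^b)$ with $\gamma<b<2$, the best error tail has exponent $p$, where $(2-\gamma)/p+\gamma/b=1$.

3) For $b=\gamma$, the best error tail is doubly exponential. Its optimal rate is computed explicitly when the noise intensity is constant and the worst fault persists over an interval.

The first two statements resemble the Fourier uncertainty principles of Ingham [10] and Morgan [11], which are not used. The design borrows the ideas of control with a guide [12], a state-dependent steering time [13], and a distributed reference generator [14]. Treating rare noise as an opponent with limited energy is familiar from risk-sensitive control [15]. No theorem of [1] is assumed.

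Section II collects preliminaries, and Section III formulates the problem. The controller is constructed in Section IV, and the theorems are stated and proved in Section V. Section VI treats the two examples, and Section VII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\mathrm{sat}$ is the projection onto $[-1,1]$. For a positive function $F$, its elasticity is $\iota_F(\theta)=\theta F'(\theta)/F(\theta)$. We write $p_k(\tau)=\tau^{k-1}/(k-1)!$.

## II. PRELIMINARY KNOWLEDGE

### A. Graph Theory

There are $N$ followers with outputs $y_i$, signed weights $a_{im}$ with $a_{ii}=0$, and leader weights $b_i$. The leader signal $y_r$ is deterministic, and $y_r,\dot y_r$ are bounded. The bipartite consensus errors are

$$z_i=\sum_m|a_{im}|\big(y_i-\mathrm{sgn}(a_{im})y_m\big)+|b_i|\big(y_i-\mathrm{sgn}(b_i)y_r\big).\tag{1}$$

*Assumption 1:* Every follower is reachable from the leader. There are signs $s_i\in\{\pm1\}$ with $s_is_ma_{im}\ge0$ and $s_ib_i\ge0$.

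Define the tracking errors $\breve e_i=y_i-s_iy_r$. Let $H_{ii}=\sum_m|a_{im}|+|b_i|$ and $H_{im}=-a_{im}$ for $m\ne i$.

*Lemma 1:* One has $z=H\breve e$. Moreover, $\|e^{-Ht}\|_\infty\le\min\{1,Ce^{-ct}\}$ for some $C,c>0$, so $H$ is invertible.

*Proof:* The identity follows from (1). With $S=\mathrm{diag}(s_i)$, the matrix $-SHS$ generates a finite Markov chain killed at rates $|b_i|$. By reachability, it is eventually killed from every state. Hence $e^{-SHSt}$ is substochastic and decays exponentially. ∎

### B. Performance Function

Throughout, $\sigma$ is bounded and continuous, with $\inf\sigma>0$ and $\sigma(0)>\|z(0)\|_\infty$. This includes the FTPF of [1], with any settling time and any positive terminal precision.

### C. Regular Variation

A positive measurable function $F$ is regularly varying of index $\alpha$ if $F(c\theta)/F(\theta)\to c^\alpha$ as $\theta\to\infty$, for every $c>0$.

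*Lemma 2:* [16, §§1.5, 1.8] Let $D$ be locally bounded and regularly varying of index $\alpha_0\ge0$, and let $Y(\theta)=\int_1^\theta D(s)\,ds/s$. Then $Y$ is regularly varying of index $\alpha_0$, and $D/Y\to\alpha_0$. There is a smooth $\tilde D\sim D$ with $\iota_{\tilde D}\to\alpha_0$.

## III. PROBLEM FORMULATION

The follower index is omitted where possible, and all local data may depend on it. A follower has a deterministic initial state and obeys

$$\begin{cases}dx_k=(x_{k+1}+f_k(x))\,dt+g_k(x)\,dW,\quad1\le k\le n,\\ x_{n+1}:=\sum_{m=1}^M\ell_m\big(\rho_m(t)u_m+\nu_m(t)\big),\qquad y=x_1.\end{cases}\tag{2}$$

Here $W$ is a vector Brownian motion. The faults $\rho_m\in[0,1]$ and $\nu_m$ are unknown bounded measurable functions of time. Write $|u|=\max_m|u_m|$ and $\beta(t)=\sum_m|\ell_m|\rho_m(t)$.

*Assumption 2:* The unknown functions $f_k,g_k$ are locally Lipschitz, with

$$|f_k|\le\Lambda(1+|x_1|+\dots+|x_k|),\qquad\|g_k\|\le\Lambda.$$

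For some $j$, one has $g_k=0$ for $k<j$ and $0<G_-\le\|g_j\|\le G_+$.

*Assumption 3:* The signs of the $\ell_m$ are known, and $\beta(t)\ge\beta_0>0$.

A controller is *admissible* if its inputs are progressively measurable and almost surely locally integrable, and (2) has a global solution. It may be centralized or randomized, and it may know the plants and faults.

*Definition 1:* A *budget* is a nondecreasing function $U:[1,\infty)\to(0,\infty)$ of at most polynomial growth. An input *respects* $U$ if

$$\sup_{t\ge0}\mathbb P\big(|u(t)|>U(\theta)\big)\le e^{-\theta}\quad\text{for all large }\theta.$$

The *error quantile* of follower $i$ is

$$\mathcal E(\theta)=\inf\Big\{r:\ \sup_{t\ge0}\mathbb P(|\breve e_i(t)|>r)\le e^{-\theta}\Big\}.$$

*Control Objectives:*

(a) Each input respects its given budget.

(b) Almost surely, $|z_i(t)|<\sigma(t)$ for all $i$ and $t$.

If these conflict, we keep (a) and minimize the growth of $\mathcal E$. The answers involve

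$$a=j-\tfrac12,\qquad\gamma=\frac{2a}n,\qquad D(\theta)=\Big(\frac\theta{U(\theta)^\gamma}\Big)^{\frac1{2-\gamma}},\qquad Y(\theta)=\int_1^\theta D(s)\frac{ds}s,$$

and the constant

$$\kappa=\max_{\mu\ge0}\Big[\frac{\mu^a}{(j-1)!\sqrt a}-\frac{\mu^n}{\gamma\,n!}\Big]=\Big(1-\frac\gamma2\Big)\Big[\frac{(\gamma^2n!/2)^\gamma}{a\,((j-1)!)^2}\Big]^{\frac1{2-\gamma}}.\tag{3}$$

*Remark 1:* A noise burst of probability about $e^{-\theta}$ and duration $T$ moves the output by about $\sqrt\theta\,T^a$. The input can move it by about $U(\theta)T^n$. These balance at the displacement $D(\theta)$. The proofs show that such displacements accumulate over successive doublings of $\theta$.

For $G,\bar\beta>0$, we may divide the state by $G$ and multiply the input by $\bar\beta/G$. This turns noise intensity $G$ and gain $\bar\beta$ into $1$. An error $\kappa Y$ in the new units equals $\kappa(G^2/\bar\beta^\gamma)^{1/(2-\gamma)}Y$ in the original ones.

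## IV. FAULT-TOLERANT CONTROLLER DESIGN

### A. Distributed Reference

Each follower transmits a scalar $r_i$ satisfying $\dot r_i=-k_0\hat z_i$ and $r_i(0)=y_i(0)$. Here $\hat z_i$ is (1) with the follower outputs replaced by the $r_m$.

*Lemma 3:* For large $k_0$, the signals $r_i,\dot r_i$ are bounded, and there is $\Delta>0$ such that objective (b) holds whenever $|y_i-r_i|<\Delta$ for all $i,t$.

*Proof:* Since $\dot{\hat z}=-k_0H\hat z-H(s_i)_i\,\dot y_r$, Lemma 1 gives

$$\|\hat z(t)\|_\infty\le\|z(0)\|_\infty\min\{1,Ce^{-ck_0t}\}+C/k_0.$$

Thus $r,\dot r$ are bounded, and $\inf_t(\sigma-\|\hat z\|_\infty)>0$ for large $k_0$. Finally, $z=\hat z+H(y-r)$. ∎

Fix a follower and normalize $G_+=\beta_0=1$. Set $u_m=\mathrm{sgn}(\ell_m)u$, $e_1=x_1-r$, and $e_k=x_k$ for $2\le k\le n$. Then $e_1(0)=0$ and

$$de_k=(e_{k+1}+\tilde f_k)\,dt+g_k\,dW,\qquad e_{n+1}=\beta(t)u,$$

where $|\tilde f_k|$ is at most a constant times $1+|e_1|+\dots+|e_k|$.

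### B. Scale Functions

Choose a smooth positive function $\phi$ such that, for some $0<\delta\le1/(10n)$ and all large $\theta$,

$$-\delta\le\iota_\phi\le\tfrac12-4n\delta.\tag{4}$$

Define

$$T=(\phi/\sqrt\theta)^{1/a},\qquad\phi_l=\phi\,T^{1-l},\qquad\text{so that}\quad\phi_{n+1}=(\theta/\phi^{2-\gamma})^{1/\gamma}.\tag{5}$$

Then $-6/5\le\iota_T\le-4\delta$, and $\iota_{\phi_l}\ge3\delta$ for $l\ge2$.

The other parameters are $R\ge2$ and a large base level $\theta_0$, which is chosen last. Until Section V-C, we use the following conventions:

- $C$ depends only on $n,\delta$, and $C_R$ depends only on $n,\delta,R$.
- $C'$ is any constant independent of time, level and sample path.
- $o(1)$ is deterministic and tends to zero as $\theta_0\to\infty$ with the other data fixed.

Put $T_0=T(\theta_0)$ and $I_F(\theta)=\int_{\theta_0}^{2\theta}F(s)\,ds/s$. For $\theta\ge\theta_0$, the elasticity bounds give

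$$\phi_l\le CI_{\phi_l},\qquad I_{\phi_l}\le C\phi_l\ \ (l\ge2),\qquad1+I_\phi\le C'\theta^\delta\phi.\tag{6}$$

### C. Controller

The controller has a guide state $(\xi_1,\dots,\xi_n)$, with $\xi(0)=e(0)$, and a level $\vartheta$, with $\vartheta(0)=\theta_0$. Scale functions are evaluated at $\vartheta$ unless indicated otherwise.

**Step 1: Measure the noise energy.** Define

$$\varrho=\vartheta^{1/4}T^{1/2},\qquad c_j=1,\qquad c_k=\vartheta^{-\delta/2}T^{j-k}\ \ (k\ne j),$$

and let $\psi(\zeta)=(2|\zeta|-1)_+^4/(1-|\zeta|)$ on $(-1,1)$. For $k\le n$, set

$$\eta_k=e_k-\xi_k,\qquad\zeta_k=\frac{\eta_k}{c_k\varrho},\qquad w_k=\frac{\psi'(\zeta_k)}\varrho,\qquad\dot\vartheta=\tfrac12\|w\|^2+\theta_0-\vartheta.\tag{7}$$

Thus $\vartheta\ge\theta_0$ and

$$q:=1+\dot\vartheta/\vartheta=\big(\tfrac12\|w\|^2+\theta_0\big)/\vartheta>0.$$

**Step 2: Make the guide follow the plant.** With $\eta_{n+1}=0$, let

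$$\dot\xi_k=\xi_{k+1}+v_k,\qquad v_k=c_kw_k+\eta_{k+1}-\zeta_k\frac d{dt}(c_k\varrho).\tag{8}$$

**Step 3: Steer the guide.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$K_k(\mu)=p_k(\mu)\chi(\mu/R),\qquad\Pi(\mu)=\frac{\mu^n}{n!}\,\chi\Big(\frac{\log\mu}{\log2R}\Big).$$

These kernels are smooth on $[0,\infty)$ and vanish for $\mu\ge2R$ and $\mu\ge4R^2$, respectively. They satisfy

$$|K_j^{(n)}|\le CR^{j-1-n},\qquad|\Pi^{(n)}|\le1+C/\log R.\tag{9}$$

For $t\ge s$, define the predicted guide output

$$\Xi(t,s)=\sum_ke_k(0)T_0^{k-1}K_k(t/T_0)+\int_0^s\Big[\sum_kT^{k-1}K_k(\mu)v_k-\frac{\phi q}\gamma\,\mathrm{sat}(\xi_1)\Pi(\mu)\Big]ds'.\tag{10}$$

In the integral, all signals are evaluated at $s'$, and $\mu=(t-s')/T(\vartheta(s'))$. The input is

$$\xi_{n+1}(t)=\partial_t^n\Xi(t,s)\big|_{s=t},\qquad u=-|\xi_{n+1}|\,\mathrm{sat}(2\zeta_n).\tag{11}$$

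For $l\le n$, one has $K_k^{(l-1)}(0)=\mathbf 1_{k=l}$ and $\Pi^{(l-1)}(0)=0$. Hence the functions $\partial_t^{l-1}\Xi(t,s)|_{s=t}$ solve (8) with the same initial values, and they equal $\xi_l(t)$.

*Remark 2:* The kernels $K_k$ cancel each disturbance within a time proportional to $T$. The kernel $\Pi$ applies a push toward the reference whenever noise energy arrives. This push produces the optimal constant. The controller stores a signal history of length $4R^2T_0$.

## V. STABILITY AND OPTIMALITY ANALYSIS

*Theorem 1:* Under Assumptions 1–3, let each follower have a budget $U_i$. An admissible controller achieves objectives (a) and (b) if and only if, for every $i$,

$$Y_i(\infty)=\int_1^\infty\Big(\frac\theta{U_i(\theta)^{\gamma_i}}\Big)^{\frac1{2-\gamma_i}}\frac{d\theta}\theta<\infty.\tag{12}$$

In that case, the distributed design of Section IV achieves them.

*Theorem 2:* Under Assumptions 1–3, let a follower have a budget $U$ that is regularly varying of index $\alpha\in(1/2,1/\gamma]$, with $Y(\infty)=\infty$. Consider admissible controllers respecting $U$, and take limits as $\theta\to\infty$.

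(i) If $\alpha<1/\gamma$, every such controller has $\liminf\mathcal E/Y>0$, and a distributed one has $\limsup\mathcal E/Y<\infty$.

(ii) If $\alpha=1/\gamma$, put $\kappa_\pm=\kappa\,(G_\pm^2/\beta_0^\gamma)^{1/(2-\gamma)}$. For every $\varepsilon>0$, a distributed controller respecting $U$ has $\limsup\mathcal E/Y\le\kappa_++\varepsilon$. Every controller respecting $U$ has $\liminf\mathcal E/Y>0$, and this limit is at least $\kappa_-$ if $\beta(t)=\beta_0$ on some interval.

Thus, when also $G_-=G_+$, the infimum of $\limsup\mathcal E/Y$ over controllers is exactly $\kappa_+$.

### A. Pathwise Estimates

The closed loop is a functional stochastic differential equation. Its coefficients are locally Lipschitz in the past trajectory while all $|\zeta_k|<1$. Picard iteration and localization give a unique strong solution until the state leaves every compact subset of this domain. Lemmas 4 and 5 hold pathwise before that time.

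Fix $t$, and put $h=4R^2T_0=o(1)$, $t_0=(t-h)_+$, and $\mu(s)=(t-s)/T(\vartheta(s))$. Note that $\mu\ge4R^2$ for $s<t_0$.

*Lemma 4:* Let $F$ be one of $\phi_1,\dots,\phi_{n+1}$, and let $1\le L\le4R^2$. Then $\vartheta(s)\le e^h\vartheta(t)$ on $[t_0,t]$, and

$$\int_{t_0}^tFq\,ds\le(1+o(1))\int_{\theta_0}^{e^h\vartheta(t)}F(\theta)\frac{d\theta}\theta,\qquad\int_0^t\frac FT\mathbf 1_{\mu<L}\,ds\le CL\,I_F(\vartheta(t)).\tag{13}$$

For $p>0$, $s_0\in[t_0,t]$ and $\Phi=F\min(\mu,L)^p$,

$$p\int_{s_0}^t\frac{F\mu^{p-1}}T\mathbf 1_{\mu<L}\,ds=\Phi(s_0)+\int_{s_0}^t\big(\iota_F-p\,\iota_T\mathbf 1_{\mu<L}\big)\Phi\,(q-1)\,ds.\tag{14}$$

*Proof:* The function $e^{s-t_0}\vartheta(s)$ has logarithmic derivative $q>0$ and lies between $\vartheta(s)$ and $e^h\vartheta(s)$. This gives the bound on $\vartheta(s)$. Using this function as the integration variable gives the first part of (13), since $\iota_F$ is bounded.

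Next, $\dot\mu=-1/T-\mu\,\iota_T(q-1)$ and $\Phi(t)=0$, so integrating $\dot\Phi$ proves (14). For $p=1$, use $\Phi\le LF$, the first part of (13), and $F(\vartheta(s))\le CI_F(\vartheta(t))$. This proves the second part. ∎

*Lemma 5:* For large $\theta_0$,

$$|e_l|+|\xi_l|\le C_RI_{\phi_l}(\vartheta)\ \ (l\le n),\qquad|u|\le|\xi_{n+1}|\le C_R\phi_{n+1}(\vartheta).\tag{15}$$

If in addition $\iota_\phi\to0$, then, with $\phi^*=\max_{[\theta_0,2\vartheta(t)]}\phi$,

$$|u|\le\big(1+C/\log R+o(1)\big)\phi_{n+1}(\vartheta),\tag{16}$$

$$|e_1|\le1+C_R\phi^*+(\kappa+o(1))I_\phi(\vartheta).\tag{17}$$

*Proof:* From $|w_k|\le\sqrt{2\vartheta q}$ and $\phi=\sqrt\vartheta\,T^a$, we obtain

$$T^{j-1}|w_k|\le\phi\sqrt{2q/T}\le\phi\,(q+1/T),\qquad|\eta_k|\le c_k\varrho\le\vartheta^{-1/4}\phi_k.\tag{18}$$

Also $|\frac d{dt}(c_k\varrho)|\le Cc_k\varrho\,(q+1)$ and $T\le1$. Therefore

$$T^{k-1}|v_k-\mathbf 1_{k=j}w_j|\le o(1)\,\phi\,(q+1/T).\tag{19}$$

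Differentiate (10) $l-1$ times in $t$. Since $e_1(0)=0$ and $T/\phi\to0$, the initial term is at most $o(1)\phi_l(\theta_0)$. The integrand is bounded by $C_R\phi_l(q+1/T)$ and vanishes unless $s-s'<4R^2T$. Applying (13) at time $s$ yields

$$|\partial_t^{l-1}\Xi(t,s)|\le C_RI_{\phi_l}(\vartheta(s)),\qquad t\ge s,\quad l\le n+1.\tag{20}$$

Together with (6) and (18), this proves (15).

Now suppose $\iota_\phi\to0$. The initial term and the remainders (19) contribute $o(1)\phi_{n+1}$ to $\xi_{n+1}$. For the $w_j$ term, use

$$\sqrt{2q/T}\le R^{1/2}q+R^{-1/2}/T.$$

By (9) and (13) with $L=2R$, its contribution is at most $CR^{j-1/2-n}\phi_{n+1}\le CR^{-1/2}\phi_{n+1}$. Since $\iota_{\phi_{n+1}}\to1/\gamma$, (9) and (13) bound the $\Pi$ term by $(1+C/\log R+o(1))\phi_{n+1}$. This proves (16).

For (17), consider $S(s)=\Xi(t,s)$ on $[t_0,t]$. If $\mu(s)<4R^2$, then (20) with $l=2$ gives

$$|S(s)-\xi_1(s)|\le(t-s)\,C_R\,\phi/T\le C_R\phi^*.$$

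Enlarge this last constant so that also $|S(t_0)|\le C_R\phi^*$, and set $S_*=1+C_R\phi^*$.

Suppose $\xi_1(t)=S(t)>S_*$, and let $s_0$ be the last time at which $S=S_*$. After $s_0$, we have $\mathrm{sat}(\xi_1)=1$ whenever $\Pi(\mu)\ne0$. Hence (13), (18) and (19) give

$$\xi_1(t)\le S_*+o(1)I_\phi+\int_{s_0}^t\phi\Big[\frac{\mu^{j-1}}{(j-1)!}\sqrt{\frac{2q}T}-\frac{\mu^nq}{\gamma\,n!}\Big]\mathbf 1_{\mu<2R}\,ds.\tag{21}$$

By the arithmetic–geometric mean inequality,

$$\mu^{j-1}\sqrt{2q/T}\le\frac1{\sqrt a}\Big(\frac{a\mu^{a-1}}T+\frac{\mu^aq}2\Big).$$

Apply (14) with $F=\phi$, $p=a$ and $L=2R$. Since $\iota_\phi-a\iota_T=1/2$ and $|\iota_\phi|\le o(1)$,

$$\int_{s_0}^t\frac{a\phi\mu^{a-1}}T\mathbf 1_{\mu<2R}\,ds\le C_R\phi^*+o(1)I_\phi+\int_{s_0}^t\frac{\phi\mu^aq}2\mathbf 1_{\mu<2R}\,ds.$$

Substitute both estimates into (21). The remaining integrand is $\phi q\,\mathbf 1_{\mu<2R}$ times the expression maximized in (3), so it is at most $\kappa\phi q$. Now (13) gives the bound (17) for $\xi_1$. The same argument applies to $-\xi_1$, and $|\eta_1|\le\phi^*$. ∎

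### B. Tail of the Level

*Lemma 6:* Fix $R$ and $\epsilon\in(0,1)$. For large $\theta_0$, the solution is global and

$$\sup_{t\ge0}\mathbb E\,e^{(1-\epsilon)\vartheta(t)}<\infty.$$

*Proof:* Put $\hat f_k=\tilde f_k/c_k$, $\hat g_k=g_k/c_k$ and $\hat u=(\beta u-\xi_{n+1})/c_n$. By (7) and (8),

$$\varrho\,d\zeta_k=(\hat f_k-w_k+\mathbf 1_{k=n}\hat u)\,dt+\hat g_k\,dW.$$

If $w_n\ne0$, then $|\zeta_n|>1/2$ and $w_n$ has the sign of $\zeta_n$. Thus (11) and $\beta\ge1$ give $w_n\hat u\le0$.

For $k>j$, we have $\|\hat g_k\|\le\Lambda\vartheta^{\delta/2}T\le o(1)$. Hence $\sum_k\|\hat g_k\|^2\le1+\epsilon$ for large $\theta_0$. By (6) and (15), $|\tilde f_k|\le C'\vartheta^\delta\phi_k$. Consequently,

$$\hat f_k^2\le C'\vartheta^{1+3\delta}T\le C'\vartheta^{1-\delta},\qquad\varrho^{-2}\le C'\vartheta^{7/10}.$$

Let $V=\vartheta+\sum_k\psi(\zeta_k)$ and $\lambda=1-\epsilon$. By Itô's formula, $e^{\lambda V}$ has drift $\lambda e^{\lambda V}\Gamma$, where

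$$\Gamma\le\theta_0-\vartheta-\frac{\|w\|^2}2+\sum_kw_k\hat f_k+\sum_k\frac{\psi''(\zeta_k)\|\hat g_k\|^2}{2\varrho^2}+\frac\lambda2\Big\|\sum_kw_k\hat g_k\Big\|^2.$$

The last term is at most $\frac12(1-\epsilon^2)\|w\|^2$. Each of the two preceding sums is at most $\frac{\epsilon^2}8\|w\|^2+C'\vartheta^{1-\delta}$. For the first this is Young's inequality, and for the second it follows from $\psi''/(\psi')^2\to0$ at $\pm1$. Therefore

$$\Gamma\le C'-\vartheta/2-\epsilon^2\|w\|^2/4.$$

The right side tends to $-\infty$ as $V\to\infty$, so the drift of $e^{\lambda V}$ is at most $C'-e^{\lambda V}$.

Let $\tau_m$ be the first time that $V\ge m$. By (15), the state stays in a compact subset of the domain until $\tau_m$. Stopping gives $e^{\lambda m}\mathbb P(\tau_m\le t)\le e^{\lambda\theta_0}+C't$, so the solution is global. Stopping $e^te^{\lambda V}$ and applying Fatou's lemma gives the uniform moment bound. ∎

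### C. A Lower Bound for All Controllers

Here we normalize so that $\|g_j\|\ge1$ and $\beta\le1$ on an interval ending at some $t_*>0$. This is possible for any $t_*$, because $\beta\le\sum_m|\ell_m|$. The actuator biases are absorbed in $f_n$, so $|x_{n+1}|\le|u|$ on the interval. Now $C$ depends only on the plant.

*Lemma 7:* Let an admissible input respect $U$, and let $0<\epsilon\le1/2$. There are $h,C'>0$ with the following property for every large $\theta_1$. For bounded measurable $w:[0,h]\to[0,\infty)$, put $B(\tau)=\theta_1+\frac12\int_\tau^hw^2$ and

$$\mathcal R=(1-\epsilon)\int_0^hp_jw\,d\tau-(1+\epsilon)\int_0^hp_n\,U\big((1+\epsilon)B\big)\,d\tau-C'.\tag{22}$$

Then $\mathbb P(y(t_*)\ge\mathcal R)>e^{-(1+\epsilon)B(0)}$.

*Proof:* Take $h\le1$ so that $[t_1,t_*]$, with $t_1=t_*-h$, lies in the interval. Evaluate $w$ and the $p_k$ at $\tau=t_*-s$. By Girsanov's theorem, there is an equivalent measure $\mathbb Q$ under which $W$ has drift $w\,g_j^{\mathsf T}/\|g_j\|$ on $[t_1,t_*]$. Let $\tilde W$ be the resulting Brownian motion.

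The density at time $s$ has $p$-th moment $\exp\big(p(p-1)(B(\tau)-\theta_1)\big)$. Use Hölder's inequality with $p=\sqrt{1+\epsilon}$, and put $c=(1-1/p)^2$. For every event $\mathcal A$ determined by time $s$,

$$\mathbb P(\mathcal A)\le e^{-\theta},\quad\theta\ge(1+\epsilon)B(\tau)\quad\Longrightarrow\quad\mathbb Q(\mathcal A)\le e^{-c\theta}.\tag{23}$$

For $\theta=(1+\epsilon)B(\tau)$ and large $\theta_1$, polynomial growth of $U$ gives

$$\mathbb E_{\mathbb Q}\big(|u(s)|-U(\theta)\big)_+\le\sum_{m\ge0}U(\theta+m+1)e^{-c(\theta+m)}\le1.$$

Hence

$$M_u:=\int p_n|u|\,ds\le\int p_nU\big((1+\epsilon)B\big)\,d\tau+X,\qquad X\ge0,\quad\mathbb E_{\mathbb Q}X\le1.\tag{24}$$

Define $M_w=\int p_jw\,ds$, $J_l=\int p_l|x_l|\,ds$, $J=\sum_{l\le n}J_l$, and

$$Z=1+\|x(t_1)\|+\sum_l\sup_{t_1\le s\le t_*}\Big|\int_{t_1}^sg_l\,d\tilde W\Big|.$$

The additional drift in equation $l$ is zero for $l<j$, at least $w$ for $l=j$, and always at most $Cw$ in modulus. Since $p_{l+1}\le hp_l$, Assumption 2 gives $\int p_l|f_l|\,ds\le C(1+J)$. Integrating (2) and using Fubini's theorem yields

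$$J_l\le J_{l+1}+CZ+Ch(J+M_w),\qquad J_{n+1}\le hM_u.$$

For small $h$, it follows that $J\le CZ+Ch(M_w+M_u)$.

Variation of constants for the integrator chain gives

$$y(t_*)=\sum_l\Big[p_l(h)x_l(t_1)+\int p_l\,(f_l\,ds+g_l\,dW)\Big]+\int p_nx_{n+1}\,ds.$$

Integration by parts bounds the $d\tilde W$ integrals by $CZ$. Thus

$$y(t_*)\ge(1-Ch)M_w-(1+Ch)M_u-CZ.$$

Fix $h$ with $Ch\le\epsilon$. The law of $x(t_1)$ is unchanged under $\mathbb Q$, and the $g_l$ are bounded. By Doob's inequality and (24), $Z+X$ is tight under $\mathbb Q$, uniformly in $w$ and $\theta_1$. We can therefore choose $C'$ so that $\mathbb Q(y(t_*)\ge\mathcal R)\ge1/2$. Once $e^{-c\theta_1}<1/2$, (23) proves the claim. ∎

### D. Proofs of the Theorems

*Proof of Theorem 1:* For sufficiency, take $\delta=1/(10n)$, $R=2$, and

$$\phi(\theta)=A\int_1^\infty\frac{D(s)}{\cosh(\delta\log(\theta/s))}\frac{ds}s.$$

Then $|\iota_\phi|\le\delta$, so (4) holds. By (12) and Fubini's theorem, $\int_1^\infty\phi\,d\theta/\theta<\infty$.

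Restricting the defining integral to $[\theta/2,\theta]$ and using monotonicity of $U$ gives $\phi(3\theta)\ge AD(\theta)/C$ for $\theta\ge2$. By (5), we can choose $A$ so that $C_R\phi_{n+1}(3\theta)\le U(\theta)$. Lemma 6 with $\epsilon=1/2$ gives $\sup_t\mathbb P(\vartheta(t)>3\theta)\le e^{-\theta}$ for large $\theta$. Since $\phi_{n+1}$ is increasing, (15) proves objective (a).

Moreover, almost surely and for all $t$,

$$|e_1(t)|\le C_R\int_{\theta_0}^\infty\phi(\theta)\frac{d\theta}\theta.$$

The right side tends to zero as $\theta_0\to\infty$. Lemma 3 proves objective (b).

For necessity, suppose that $Y(\infty)=\infty$ for some follower. By monotonicity of $U$, the numbers $D_k=D(2^k)$ have infinite sum. Replacing $U$ by $\max(U,\theta^{1/\gamma})$ preserves this property and makes $D_k\le1$. Put $T_k=(2^{-k/2}D_k)^{1/a}$, so that $U(2^k)T_k^n=D_k$ and $T_k\to0$.

Call $k$ *dominant* if $2^{-k/4}D_k\ge2^{-l/4}D_l$ for all $l\ge k$. For any $k$, a maximizer $l\ge k$ of $2^{-l/4}D_l$ is dominant and satisfies $D_k\le2^{-(l-k)/4}D_l$. Hence the sum over dominant indices is also infinite. Dominant indices $k<l$ satisfy $T_l\le bT_k$, where $b=2^{-1/(4a)}$.

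Apply Lemma 7 with $\epsilon=1/2$. Take a finite set $\mathcal K$ of dominant indices with $2^k\ge6\theta_1$ and $T_k\le h$. For $0<\mu<1$, set

$$w=\big(2^{k-1}/(\mu T_k)\big)^{1/2}\quad\text{on }(b\mu T_k,\mu T_k],\qquad k\in\mathcal K,$$

and $w=0$ elsewhere. These intervals are disjoint, and interval $k$ adds at most $2^{k-2}$ to $B$.

If $k$ is the largest element of $\mathcal K$ with $\tau\le\mu T_k$, then $\frac32B(\tau)\le2^k$. If there is no such element, then $B(\tau)=\theta_1$. Substitution in (22) gives

$$\mathcal R\ge\Big(\frac{1-b^j}{2\sqrt2\,j!}\,\mu^a-\frac{3\mu^n}{2\,n!}\Big)\sum_{k\in\mathcal K}D_k-C'',$$

with $C''$ independent of $\mathcal K$. Since $a<n$, the coefficient is positive for small $\mu$. Enlarging $\mathcal K$ shows that $y(t_*)$ exceeds every constant with positive probability. By Lemma 1, this contradicts objective (b). ∎

*Proof of Theorem 2:* The function $D$ has index $\alpha_0=(1-\alpha\gamma)/(2-\gamma)\in[0,1/2)$. Let $\tilde D$ be given by Lemma 2.

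For the upper bounds, take $\phi=A\tilde D$. Then (4) holds for small $\delta$, and $\phi_{n+1}\sim A^{-(2-\gamma)/\gamma}U$. The errors $\breve e_i$ and $e_1$ differ by a bounded deterministic signal.

In case (i), take $R=2$, $\epsilon=1/2$ and $A$ large. On $\{\vartheta\le3\theta\}$, (15) gives $|u|\le U(\theta)$ and $|e_1|\le C'Y(\theta)$ for large $\theta$. The complement has probability at most $e^{-\theta}$, uniformly in time.

In case (ii), fix any $A>1$. Choose $R$ large, $\epsilon$ small and then $\theta_0$ large. Put $\theta'=\theta/(1-2\epsilon)$. For large $\theta$, Lemma 6 gives $\sup_t\mathbb P(\vartheta>\theta')\le e^{-\theta}$, while (16) gives $|u|\le U(\theta)$ on $\{\vartheta\le\theta'\}$. By Lemma 2 and $Y(\infty)=\infty$,

$$\frac{I_\phi(\theta')}{Y(\theta)}\to A,\qquad\frac{\max_{[\theta_0,2\theta']}\phi}{Y(\theta)}\to0.$$

Thus (17) yields $\limsup\mathcal E/Y\le A(\kappa+o(1))$, which can be made arbitrarily close to $\kappa$. Undoing the normalization gives $\kappa_+$.

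For the lower bounds, let $T=(\tilde D/\sqrt\theta)^{1/a}$, so that $-\iota_T\to\omega:=(1/2-\alpha_0)/a>0$. Fix $\mu>0$ and put $\tau(\theta)=\mu T(\theta)$. In Lemma 7, take $\theta_1$ so large that $\tau'<0$ and $\tau\le h$ on $[\theta_1,\infty)$. For $\Theta>\theta_1$, define

$$w(\tau(\theta))=\sqrt{2/|\tau'(\theta)|}\qquad(\theta_1\le\theta\le\Theta),$$

and $w=0$ elsewhere. Then $B(\tau(\theta))=\theta$ and $B(0)=\Theta$. As $\Theta\to\infty$, a change of variables gives

$$\int p_jw\,d\tau\sim\frac{\sqrt{2\omega}\,\mu^a}{(j-1)!}Y(\Theta),\qquad\int p_nU\big((1+\epsilon)B\big)d\tau\sim(1+\epsilon)^\alpha\,\frac{n\omega+\alpha_0}{n!}\,\mu^n\,Y(\Theta).$$

The term $\alpha_0$ comes from the interval $[0,\tau(\Theta)]$ and the limit $D/Y\to\alpha_0$. Lemma 7 implies

$$\mathcal E\big((1+\epsilon)\Theta\big)\ge\mathcal R-\sup|y_r|.$$

Taking $\mu$ small proves $\liminf\mathcal E/Y>0$ in both cases.

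In case (ii), $\alpha_0=0$, $\sqrt{2\omega}=1/\sqrt a$ and $n\omega=1/\gamma$. Choose the maximizing $\mu$ in (3) and let $\epsilon\to0$. This gives $\liminf\mathcal E/Y\ge\kappa$ in normalized units. If $\beta=\beta_0$ on an interval, we may place $t_*$ there and normalize by $G_-$ and $\beta_0$, which gives $\kappa_-$. ∎

## VI. EXAMPLES

The following conclusions are analytical consequences of the theorems.

*Numerical Example:* In [1], the first example has $n=2$ and

$$f_1=0.2x_1,\quad f_2=0.2x_1x_2,\quad g_1=0.2\sin6x_1,\quad g_2=0.2\sin6x_1x_2.$$

Thus $j=1$ and $\gamma=1/2$. Assumption 2 fails globally, but the proof of Theorem 1 applies for two reasons.

First, objective (b) bounds $x_1$. Truncating this factor of $f_2$ outside a larger interval restores linear growth and changes no trajectory in the funnel.

Second, nondegeneracy is used only for necessity, and only on $[t_*-h,t_*]$. Suppose the terminal precision ensures $|\breve e_i|\le0.1$, as reported in [1]. Choose $t_*$ after the settling time with $y_r(t_*)=\pi/12$. Then $|g_1|\ge0.2\cos0.7$ near $t_*$.

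Consequently, the funnel is compatible with

$$\sup_t\mathbb P(|u(t)|>s)\le\exp\big(-\sqrt s/\log^cs\big)\quad\text{for large }s$$

if and only if $c>3/2$. In particular, no controller can keep this funnel with uniformly exponential input tails.

*Practical Example:* The vehicle state equations used in [1] have $n=j=2$ and $G_\pm=0.2$. Their total gain equals its minimum $\beta_0=1$ throughout each fault interval. Thus $\gamma=3/2$ and $\kappa=81/64$.

By Theorem 1, the funnel is compatible with the input tail $\exp(-s^{3/2}/\log^cs)$ if and only if $c>1/2$. Under the tail requirement $\exp(-\lambda s^{3/2})$, almost sure precision is impossible, and $Y(\theta)=\lambda^2\log\theta$. Theorem 2 then gives

$$\inf_{\text{controllers}}\ \limsup_{\theta\to\infty}\frac{\mathcal E(\theta)}{\log\theta}=\frac{81}{64}(0.2)^4\lambda^2.$$

## VII. CONCLUSIONS

Under Assumptions 1–3, the polynomially bounded input budgets that permit almost sure prescribed-performance BCT have been characterized by an integral test. The test depends only on each follower's order and first noisy equation. The graph, settling time and terminal precision do not affect it. For regularly varying budgets of index in $(1/2,1/\gamma]$ that fail the test, the optimal order of the error quantiles has been found. At the critical index, the optimal constant has been found for constant noise intensity and a worst fault lasting over an interval. The optimal constant below the critical index, and plants with superlinear drift, remain open.
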